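# A CHARACTERIZATION OF THE CLOSED IMPROVEMENT SETS THAT YIELD LOWER CONVERGENCE IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dhingra and Lalitha proved lower Painlevé-Kuratowski convergence of $E$-$l$-minimal solution sets when the feasible sets converge within a compact set, the objective map $F$ is lower semicontinuous and the map $F+E$ is closed. They also assumed that the improvement set $E$ lies in the ordering cone and the values of $F$ have a minimum, or that $E$ is convex and the values have a strong minimum. For closed $E$, we replace this last assumption by a necessary and sufficient condition on $E$ for each of five families of values. For bounded values in finite dimensions the condition is $0\notin\operatorname{conv}E$. In an infinite dimensional Banach space, no condition on $\operatorname{conv}E$ alone characterizes the case of compact values. We also show that upper convergence holds for all continuous compact-valued maps exactly when $E$ is open and $0\notin\operatorname{conv}E$.

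**Keywords:** Set Optimization, Improvement Set, Painlevé-Kuratowski Convergence, Stability.

**MSC:** 49J53, 90C29, 90C31.

## 1. INTRODUCTION

When a decision leads to a whole set of outcomes, it is natural to compare decisions by comparing these sets. This is the set criterion of Kuroiwa [9] for the problem

$$\text{(P)}\qquad \text{Min } F(x)\quad\text{subject to } x\in M.$$

Here $F:X\rightrightarrows Y$ acts between real normed spaces, and $Y\neq\{0\}$ is ordered by a closed convex pointed cone $K$ with nonempty interior. Dhingra and Lalitha [4] combined this criterion with the improvement sets of Chicco et al. [3]. Their $E$-$l$-minimal solutions are defined through a relation that need not be reflexive or transitive.

The main stability result of [4], Theorem 4.2, concerns feasible sets $M_n$ that converge to $M$ within a compact set. Suppose that the map $x\mapsto F(x)+E$ is closed and that $F$ is lower semicontinuous at an $E$-$l$-minimal solution $\bar x$. The theorem states that $\bar x$ is a limit of solutions of the perturbed problems, provided one of the following holds for every $x\in X$:

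(i) $E\subseteq K\setminus\{0\}$ and $F(x)$ has a minimum;

(ii) $E$ is convex and $F(x)$ has a strong minimum.

The question of complete convergence was left open there.

For vector problems, stability with respect to improvement sets was studied in [10, 12]. For set problems, Mao et al. [11] and Peng et al. [15] obtained continuity properties of solution maps. Painlevé-Kuratowski convergence was treated in [13] for improvement sets and in [14] for general ordering sets. Recently, Han studied stability of approximate weak solutions under cone compactness [5], and existence of $E$-optimal points when some linear functional has positive infimum on $E$ [6]. These stability results give sufficient conditions. To our knowledge, the improvement sets for which the theorem of [4] is valid have not been determined.

In this paper we determine them among closed improvement sets. The answer depends on the values that $F$ may take. Under the other hypotheses of [4], lower convergence holds for all problems with values in the left column below if and only if $E$ satisfies the condition in the right column (Theorem 4.3).

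| Values of $F$ | Condition on the closed improvement set $E$ |
|---|---|
| sets having a minimum | $E\subseteq K$ |
| compact sets | no sequence in $E$ has relatively compact partial sums |
| bounded finite dimensional sets | $0\notin\operatorname{conv}E$ |
| sets with at most $m$ points | no sum of $2,4,\dots,2m$ elements of $E$ is zero |
| sets having a strong minimum | $0\notin E+E$ |

Thus the restriction on $E$ in (i) is optimal for its family of values, while the convexity in (ii) can be replaced by $0\notin E+E$. For bounded values in $\mathbb R^d$, neither (i) nor (ii) is needed. For continuous compact-valued maps we characterize both lower and upper convergence among all improvement sets, closed or not. We also show that, for connected $M$ and under the hypotheses of [4] at each solution, complete convergence to the solution set is possible only if that set is empty or equals $M$.

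Section 2 fixes the notation. Section 3 describes when two sets can dominate each other. Section 4 contains the main theorem and shows that the convex hull criterion does not extend to compact values in infinite dimensions. Section 5 treats upper and complete convergence.

## 2. PRELIMINARIES

We fix $k\in\operatorname{int}K$. The closed unit ball of $Y$ is denoted by $\mathbb B$ and the dual cone of $K$ by $K^*$. A point $a\in A\subseteq Y$ is a *minimum* of $A$ if $(A-a)\cap(-K)=\{0\}$, and a *strong minimum* if $A\subseteq a+K$. A set is *finite dimensional* if it lies in a finite dimensional subspace.

An *improvement set* is a nonempty set $E\subseteq Y$ with $E+K=E$ and $0\notin E$. Throughout, $E$ denotes such a set, and $E^{(p)}:=E+\dots+E$ with $p$ summands. We shall use three simple facts.

(F1) $E\cap(-K)=\emptyset$.

(F2) If $S\subseteq Y$ is bounded, then $S+tk\subseteq K$ for all large $t$.

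(F3) $\operatorname{cl}E+tk\subseteq\operatorname{int}E$ for all $t>0$.

For (F3), given $y\in\operatorname{cl}E$, choose $e\in E$ with $y-e+tk\in\operatorname{int}K$. By (F1) and (F2), $A+E\ne Y$ whenever $A$ is bounded, since $-tk\notin A+E$ for large $t$.

For nonempty $A,B\subseteq Y$ we write, as in [4],
$$A\le_E^l B\iff B\subseteq A+E .$$
A point $\bar x\in M$ is an *$E$-$l$-minimal solution* of (P) if $x\in M$ and $F(x)\le^l_E F(\bar x)$ imply $F(\bar x)\le_E^l F(x)$. These points form the set $E\text{-}l\text{-Min}$. The problem with $M_n$ in place of $M$ is called $(\mathrm P_n)$, and its solution set is $E\text{-}l\text{-Min}(\mathrm P_n)$.

For sets $S_n\subseteq X$, the set $\operatorname{Li}S_n$ consists of the limits of sequences with $x_n\in S_n$ for large $n$. The set $\operatorname{Ls}S_n$ consists of the limits of such sequences along subsequences of indices. Both sets are closed. We write $S_n\overset{PK}{\to}S$ if $\operatorname{Ls}S_n\subseteq S$ (upper convergence) and $S\subseteq\operatorname{Li}S_n$ (lower convergence).

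We call $\{M_n\}$ *admissible* if $M$ and all $M_n$ are nonempty subsets of $\operatorname{dom}F$, $M_n\overset{PK}{\to}M$, and $\operatorname{cl}\bigcup_nM_n$ is compact. In this case $M$ is compact.

The map $F$ is *lower semicontinuous* at $x\in\operatorname{dom}F$ if $F(x)\subseteq\operatorname{Li}F(x_n)$ whenever $x_n\to x$ in $\operatorname{dom}F$. It is *closed* if $\operatorname{Ls}F(x_n)\subseteq F(x)$ for all such $x$ and $x_n$. We put $F^E(x):=F(x)+E$.

Continuity of a compact-valued map means continuity on its domain for the Hausdorff distance. Such a map is lower semicontinuous, and $F^E$ is closed if $E$ is closed. Indeed, if $x_n\to x$, every sequence $a_n\in F(x_n)$ has a subsequence converging to a point of $F(x)$.

**Definition 2.1.** Let $\mathcal A$ be a family of nonempty subsets of $Y$. We say that $E$ is *lower stable on* $\mathcal A$ if
$$E\text{-}l\text{-Min}\subseteq\operatorname{Li}E\text{-}l\text{-Min}(\mathrm P_n)$$
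for every normed space $X$, every admissible $\{M_n\}$, and every map $F$ such that $F^E$ is closed, $F$ is lower semicontinuous on $\operatorname{dom}F$, and $F(x)\in\mathcal A$ for $x\in\operatorname{dom}F$.

## 3. TIED SETS

We say that nonempty sets $A$ and $B$, possibly equal, are *tied* if $A\le_E^lB$ and $B\le_E^lA$. A set $C$ is tied with itself when $C\subseteq C+E$, that is, when it has no $E$-optimal point. The first two lemmas are elementary facts about this inclusion.

**Lemma 3.1.** *Let $E$ be closed. The following are equivalent.*

(a) *There are two tied compact sets.*

(b) *There is a nonempty compact set $C$ with $C\subseteq C+E$.*

(c) *Some sequence in $E$ has a relatively compact set of partial sums.*

*Proof.* If $A$ and $B$ are tied, then $C=A\cup B$ satisfies $C\subseteq C+E$. Conversely, (b) gives (a) with $A=B=C$.

If (b) holds, choose $c_0,c_1,\ldots\in C$ with $e_i:=c_{i-1}-c_i\in E$. The partial sums of $\{e_i\}$ lie in $c_0-C$.

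If (c) holds with partial sums $s_n$, let $C:=\operatorname{cl}\{-s_n:n\in\mathbb N\}$. Each $-s_n$ lies in $-s_{n+1}+E$, and $C+E$ is closed. Hence $C\subseteq C+E$. □

In the next proof, the reduction of dimension is the classical argument for the existence of efficient points (see Hartley [7]). The other half is close in spirit to the selection of vectors with bounded partial sums by Bárány and Grinberg [2].

**Lemma 3.2.** *There is a nonempty compact finite dimensional set $C$ with $C\subseteq C+E$ if and only if $0\in\operatorname{conv}E$. In that case $C$ can be chosen to be a simplex.*

*Proof.* Let $0\in\Delta:=\operatorname{conv}\{e_1,\dots,e_p\}$, with $e_i\in E$ and $p$ as small as possible. By Carathéodory's theorem, $\Delta$ is a simplex. Put $C:=p\Delta$. Any $y\in C$ equals $\sum t_ie_i$ with $t_i\ge0$ and $\sum t_i=p$. Some $t_i$ is at least $1$, so $y-e_i\in(p-1)\Delta$. As $0\in\Delta$, we have $(p-1)\Delta\subseteq C$. Thus $C\subseteq C+E$.

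Conversely, among the sets $C$ in question choose one for which $L:=\operatorname{span}(C-C)$ has least dimension. The set $E\cap L$ is nonempty, so $L\ne\{0\}$. If $0\notin\operatorname{conv}E$, there is a nonzero linear functional $f$ on $L$ with $f\ge0$ on $E\cap L$.

Fix $c_0\in C$, and let $C'$ be the set of minimizers of $c\mapsto f(c-c_0)$ on $C$. If $c\in C'$ and $c=c'+e$ with $c'\in C$ and $e\in E$, then $e\in L$ and $f(e)\ge0$, so $c'\in C'$. Hence $C'\subseteq C'+E$. Since $C'-C'\subseteq\ker f$, this contradicts the choice of $C$. □

**Lemma 3.3.** (a) *Two tied sets with at most $m$ points each exist if and only if $0\in E^{(2j)}$ for some $j\in\{1,\dots,m\}$.*

(b) *Two tied sets having strong minima exist if and only if $0\in E+E$. They can then be chosen to be singletons.*

*Proof.* (a) If $A$ and $B$ are tied, there is a map $\sigma:A\to A$ with $a-\sigma(a)\in E+E$ for all $a$. It has a cycle of length $j\le m$. Summing over this cycle gives $0\in E^{(2j)}$.

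Conversely, let $e_1+\dots+e_{2j}=0$ with $e_i\in E$. Put $y_i:=-(e_1+\dots+e_i)$, so that $y_0=y_{2j}=0$. Since $y_{i-1}=y_i+e_i$, the sets $\{y_0,y_2,\dots,y_{2j-2}\}$ and $\{y_1,y_3,\dots,y_{2j-1}\}$ are tied.

(b) If $a$ and $b$ are strong minima of $A$ and $B$, then $A\le_E^lB$ is equivalent to $b-a\in E$. So $A$ and $B$ are tied exactly when both $b-a$ and $a-b$ lie in $E$. □

## 4. LOWER CONVERGENCE IN THE SENSE OF PAINLEVÉ-KURATOWSKI

We begin by isolating what is needed in the proof of [4, Theorem 4.2]. The argument is that of Dhingra and Lalitha.

**Theorem 4.1.** *Let $\{M_n\}$ be admissible and $F^E$ be closed. Let $F$ be lower semicontinuous at $\bar x\in E\text{-}l\text{-Min}$, and suppose that $F(\bar x)$ is not tied with $F(x)$ for any $x\in M$. If $x_n\in M_n$ and $x_n\to\bar x$, then $x_n\in E\text{-}l\text{-Min}(\mathrm P_n)$ for all large $n$. In particular, $\bar x\in\operatorname{Li}E\text{-}l\text{-Min}(\mathrm P_n)$.*

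*Proof.* Otherwise there are a subsequence $\{x_{n_i}\}$ and points $u_i\in M_{n_i}$ with $F(x_{n_i})\subseteq F(u_i)+E$. By admissibility we may assume that $u_i\to u\in M$. Then
$$F(\bar x)\subseteq\operatorname{Li}F(x_{n_i})\subseteq\operatorname{Ls}F^E(u_i)\subseteq F(u)+E.$$
As $\bar x$ is $E$-$l$-minimal, $F(\bar x)$ and $F(u)$ are tied, which is a contradiction. □

**Remark 4.1.** By [4, Proposition 3.3], either of (i) and (ii) at $\bar x$ excludes such a tie. Hence Theorem 4.1 contains [4, Theorem 4.2]. Perturbations $F_n$ of the objective are also covered. One works in $X\times\mathbb R$ with the feasible sets $M_n\times\{1/n\}$, and imposes the hypotheses on the map given by $\tilde F(x,1/n):=F_n(x)$ and $\tilde F(x,0):=F(x)$.

We next show that the absence of ties is also necessary.

**Theorem 4.2.** *Let $\mathcal A$ be a translation invariant family of nonempty sets such that $A+E$ is closed and different from $Y$ for every $A\in\mathcal A$. Then $E$ is lower stable on $\mathcal A$ if and only if $\mathcal A$ contains no tied pair.*

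*Proof.* Sufficiency follows from Theorem 4.1. For necessity, let $A,B\in\mathcal A$ be tied, and put
$$T:=\{t\in\mathbb R: A-tk\subseteq B+E\}.$$
This set is closed and contains $0$. It is bounded above, since otherwise (F2) would give $B+E=Y$. Let $t_0:=\max T\ge0$.

Take $X=\mathbb R^2$ and define $F$ on $\operatorname{dom}F=\mathbb R\times\{0,1\}$ by
$$F(s,0):=A+sk,\qquad F(s,1):=B+sk. \tag{1}$$
Then $F$ is lower semicontinuous and $F^E$ is closed. The sets $M_n:=\{(-t_0-1/n,0),(0,1)\}$ are admissible, with limit $M=\{(-t_0,0),(0,1)\}$.

Since $B\le_E^lA-t_0k$, we have $(0,1)\in E\text{-}l\text{-Min}$. For $t>t_0$ we have $B\subseteq A+E\subseteq A-tk+E$, whereas $A-tk\not\subseteq B+E$. Hence $(0,1)$ does not solve any $(\mathrm P_n)$, and so $(0,1)\notin\operatorname{Li}E\text{-}l\text{-Min}(\mathrm P_n)$. □

We now come to the main result.

**Theorem 4.3.** *Let $E$ be a closed improvement set in a normed space $Y$, and let $m\in\mathbb N$. Then $E$ is lower stable*

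(a) *on the sets having a minimum if and only if $E\subseteq K$;*

(b) *on the compact sets if and only if no sequence in $E$ has a relatively compact set of partial sums;*

(c) *on the bounded finite dimensional sets, or equivalently on the simplices, if and only if $0\notin\operatorname{conv}E$;*

(d) *on the sets with at most $m$ points if and only if $0\notin E^{(2j)}$ for $j=1,\dots,m$;*

(e) *on the sets having a strong minimum if and only if $0\notin E+E$.*

*In particular, if $\dim Y<\infty$, then lower stability on the bounded sets and lower stability on the compact sets are both equivalent to $0\notin\operatorname{conv}E$.*

*Proof.* If $A$ is compact or has a strong minimum, then $A+E$ is closed and different from $Y$. Hence (b), (d) and (e) follow from Theorem 4.2 and Lemmas 3.1 and 3.3.

(c) If $0\in\operatorname{conv}E$, then $E$ is not lower stable on the simplices, by Lemma 3.2 and Theorem 4.2. Conversely, suppose that two bounded finite dimensional sets $A,B$ are tied. Then $C:=\operatorname{cl}(A\cup B)$ is compact and $C+E$ is closed, so $C\subseteq C+E$. Lemma 3.2 gives $0\in\operatorname{conv}E$. Thus Theorem 4.1 applies whenever $0\notin\operatorname{conv}E$.

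(a) Let $E\subseteq K$. If $A$ is tied with some set, then $A\subseteq A+E+E\subseteq A+(K\setminus\{0\})$, so $A$ has no minimum. Theorem 4.1 gives lower stability, as in [4].

Now let $e\in E\setminus K$. If $0\in E+E$, then lower stability fails by (e), since a strong minimum is a minimum. We therefore assume that $0\notin E+E$ and distinguish two cases.

*Case 1: $E\subseteq b+K$ for some $b\in Y$.* Put $A:=\{-ne:n=0,1,2,\dots\}$. Then $A\subseteq A+E$, and $0$ is a minimum of $A$ because $e\notin K$.

If $z\in-ne+E$, then $ne+z-b\in K$, and hence
$$n\operatorname{dist}(e,K)\le\|z-b\|.$$
So every bounded set meets only finitely many of the closed sets $-ne+E$, and $A+E$ is closed. Moreover, $b-k\notin A+E$. Indeed, $ne-k\in K$ would imply $ne\in K$, hence $n=0$ and $-k\in K$, which is false. Theorem 4.2, applied to the translates of $A$, shows that lower stability fails.

*Case 2: $E\not\subseteq y+K$ for every $y\in Y$.* Put $A:=(Y\setminus(-K))\cup\{0\}$, which has $0$ as a minimum. For each $y\in Y$ there is $e'\in E$ with $y-e'\notin-K$, so $A+E=Y$. Define $F$ on $\mathbb R^2$ by
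$$F(x):=\begin{cases}A,& x_1\le0,\\ K-k/x_1,&x_1>0.\end{cases}$$
Every value has a minimum. The map is lower semicontinuous, where at points with $x_1=0$ we use (F2). The map $F^E$ equals $Y$ for $x_1\le0$ and $E-k/x_1$ for $x_1>0$, so it is closed.

Let $M_n:=\{(0,0),(1/n,1)\}$ and $M:=\{(0,0),(0,1)\}$. As $F$ is constant on $M$, we have $(0,1)\in E\text{-}l\text{-Min}$. Also, $F(0,0)\le_E^lF(1/n,1)$. The reverse relation would give $A\subseteq E-nk$, hence $Y=A+E\subseteq E+E-nk$, and so $0\in E+E$. Therefore $(1/n,1)$ does not solve $(\mathrm P_n)$, and $(0,1)\notin\operatorname{Li}E\text{-}l\text{-Min}(\mathrm P_n)$. □

**Remark 4.2.** Theorem 4.3 remains true if Definition 2.1 is restricted to maps with $\operatorname{dom}F=X=\mathbb R^2$. The tied pairs needed above are either equal or can be taken compact. If $A=B$, the map (1) extends as $A+x_1k$. If $A$ and $B$ are compact, it extends continuously as $x_1k+(1-2x_2)A$ for $x_2\le1/2$ and as $x_1k+(2x_2-1)B$ for $x_2\ge1/2$.

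In the next two examples, $Y=\mathbb R^2$ and $K=\mathbb R^2_+$.

**Example 4.1.** Let $E:=\{y: y_1+y_2\ge\exp(-|y_1-y_2|)\}$. This is a closed improvement set, because $t\mapsto\exp(-|t|)$ is 1-Lipschitz. It is neither convex nor contained in $K$, so (i) and (ii) fail for every $F$. We even have $0\in\operatorname{cl}\operatorname{conv}E$. However, $y_1+y_2>0$ on $E$, so $E$ is lower stable on all bounded sets.

**Example 4.2.** For $\alpha>0$ let $E_\alpha:=\{(1,-1),(-\alpha,\alpha)\}+K$. A sum of elements of $E_\alpha$ vanishes exactly when it consists of $p$ copies of $(1,-1)$ and $q$ copies of $(-\alpha,\alpha)$ with $p=\alpha q$.

Hence $E_{2m+1}$ is lower stable on the sets with at most $m$ points, but not on those with at most $m+1$ points. For irrational $\alpha$, the set $E_\alpha$ is lower stable on the sets with at most $m$ points for every $m$. It is not lower stable on the segments, since the simplex constructed in Lemma 3.2 is then a segment.

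When the condition in Theorem 4.3(b) fails, exact scalar minimization becomes a special case of (P).

**Theorem 4.4.** *Let $E$ be closed and not lower stable on the compact sets. Then there is a compact set $C$, which can be taken to be a simplex if $0\in\operatorname{conv}E$, with the following property. For every $f:X\to\mathbb R$ and every feasible set $M$, the map $F(x):=C+f(x)k$ satisfies*
$$E\text{-}l\text{-Min}=\operatorname*{argmin}_M f .$$

*Proof.* By Theorem 4.3(b) and Lemmas 3.1 and 3.2, there is a nonempty compact set $C_1\subseteq C_1+E$, which can be taken to be a simplex if $0\in\operatorname{conv}E$. The set
$$\{s\in[0,1]:sC_1\subseteq sC_1+E\}$$
is closed, because $C_1$ is compact and $E$ is closed. It contains $1$ but not $0$. Let $s_0>0$ be its least element, and put $C:=s_0C_1$.

Suppose that $C-tk\subseteq C+E$ for some $t>0$. Choose $s\in(0,s_0)$ so close to $s_0$ that $tk-(s_0-s)(C_1-C_1)\subseteq K$. For each $c\in C_1$ there is $c'\in C_1$ with $s_0(c-c')-tk\in E$. Then
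$$s(c-c')=\big(s_0(c-c')-tk\big)+\big(tk-(s_0-s)(c-c')\big)\in E+K=E.$$
Thus $sC_1\subseteq sC_1+E$, contrary to the choice of $s_0$.

It follows that $C+tk\subseteq C+E$ if and only if $t\ge0$. Hence $F(x)\le_E^lF(x')$ if and only if $f(x)\le f(x')$, which proves the claim. □

**Example 4.3.** In Theorem 4.4 take $X=\mathbb R^2$ and $f(x)=x_1$. Let $M_n$ be the segment from $(0,0)$ to $((-1)^n/n,1)$, and let $M=\{0\}\times[0,1]$. The unique solution of $(\mathrm P_n)$ alternates between the two ends of $M_n$. Hence
$$E\text{-}l\text{-Min}=M,\qquad \operatorname{Li}E\text{-}l\text{-Min}(\mathrm P_n)=\emptyset .$$
So for closed $E$, the condition $0\notin\operatorname{conv}E$ is necessary even for affine simplex-valued maps on convex feasible sets.

**Remark 4.3.** The condition in Theorem 4.3(b) holds if $0\notin\operatorname{cl}\operatorname{conv}D$ for every compact $D\subseteq E$. Indeed, suppose that $0$ and the partial sums of a sequence in $E$ lie in a compact set $C$. Then the terms lie in the compact set $E\cap(C-C)$, and their arithmetic means tend to $0$.

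We now show that in infinite dimensions the condition in Theorem 4.3(b) cannot be expressed through $\operatorname{conv}E$. The use of large Euclidean blocks follows the known counterexamples to the Steinitz rearrangement theorem in Banach spaces (see [8]). We need three standard facts; for the first two, see [1].

(B1) (Dvoretzky) Every infinite dimensional Banach space contains, for each $q$, vectors $z_1,\dots,z_q$ with $|a|_2\le\|\sum a_iz_i\|\le2|a|_2$ for all $a\in\mathbb R^q$. Here $|\cdot|_2$ is the Euclidean norm.

(B2) (Mazur) If $G$ is a finite dimensional subspace of a Banach space $H$ and $\eta>0$, there is a closed subspace $H'\subseteq H$ of finite codimension with $\|g\|\le(1+\eta)\|g+h\|$ for all $g\in G$ and $h\in H'$.

(B3) If $Q\subseteq K$ is separable, some $y^*\in K^*$ is positive on $Q\setminus\{0\}$.

To see (B3), note that $K$ is closed and pointed. Hence at each point of $Q\setminus\{0\}$ some norm one element of $K^*$ is positive. By the Lindelöf property, countably many of these functionals suffice. We add them with weights $2^{-i}$.

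**Theorem 4.5.** *Let $Y$ be an infinite dimensional Banach space. There are closed improvement sets $E_1\subseteq E_2$ with $0\notin\operatorname{conv}E_1=\operatorname{conv}E_2$ such that $E_1$ is lower stable on the compact sets and $E_2$ is not.*

*Proof.* *Step 1: coordinates.* Let $Y_0$ be a closed separable infinite dimensional subspace of $Y$. Apply (B3) to $K\cap Y_0$, and intersect $Y_0$ with the kernel of the resulting functional. This gives a closed infinite dimensional subspace $H$ with $H\cap K=\{0\}$.

Put $q_j:=4j^4$. Apply (B1) and (B2) alternately, with numbers $\eta_j>0$ satisfying $\prod(1+\eta_j)\le2$. We obtain subspaces $Z_j\subseteq H$ with bases $w_j,z_{j,1},\dots,z_{j,q_j}$ as in (B1), such that
$$\|g_1+\dots+g_j\|\le2\|g_1+\dots+g_n\|\qquad(j\le n,\ g_i\in Z_i).$$
The natural projections onto the $Z_j$ have norm at most $4$. They extend to the closed span $Z\subseteq H$ of these subspaces.

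Put $v_j:=2^{-j}w_j$. For $z\in Z$, let $\xi_j(z)$ be the coefficient of $v_j$ in the projection of $z$ onto $Z_j$. Let $\beta_j(z)\in\mathbb R^{q_j}$ be the vector of coefficients of the $z_{j,r}$. Then
$$|\xi_j(z)|\le2^{j+2}\|z\|,\qquad|\beta_j(z)|_2\le4\|z\|. \tag{2}$$

*Step 2: the two sets.* Define
$$b_j:=v_j-\sum_{i<j}v_i,\qquad b_\infty:=-\sum_{i=1}^\infty v_i,\qquad S_\infty:=\{b_\infty\},$$
$$S_j:=\Big\{b_j+\frac1j\Big(z_{j,r}-\frac1{q_j}\sum_{s=1}^{q_j}z_{j,s}\Big):1\le r\le q_j\Big\}.$$
Let $D_1:=\bigcup_{1\le j\le\infty}S_j$ and $D_2:=D_1\cup\{b_j:j\in\mathbb N\}$. Both sets are compact, because $b_j\to b_\infty$ and the finite set $S_j$ lies within $2/j$ of $b_j$. They have the same convex hull, because $b_j$ is the mean of $S_j$. Moreover,
$$\xi_j=0\ \text{ on }S_i\ (i<j),\qquad \xi_j=1\ \text{ on }S_j,\qquad\xi_j=-1\ \text{ on }S_i\ (j<i\le\infty). \tag{3}$$

Suppose that a finite convex combination of points of $D_1$ vanishes, and let $\lambda_i$ be its total weight on $S_i$. By (3), $\lambda_j=\sum_{j<i\le\infty}\lambda_i$ for every $j\in\mathbb N$. By induction, $\lambda_j=2^{-j}$ for every $j$, which is impossible for a finite combination. Hence $0\notin\operatorname{conv}D_1$.

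Put $E_i:=D_i+K$ for $i=1,2$. These sets are closed and have the common convex hull $\operatorname{conv}D_1+K$. This hull omits $0$, since $H\cap(-K)=\{0\}$. In particular, $E_1$ and $E_2$ are improvement sets.

*Step 3: $E_2$ is not lower stable.* Write each integer $n\ge0$ as $\sum_j\varepsilon_j(n)2^{j-1}$ with $\varepsilon_j(n)\in\{0,1\}$, and put $s_n:=\sum_j\varepsilon_j(n)v_j$. Then $s_{n+1}-s_n=b_j\in E_2$, where $j$ is the least index with $\varepsilon_j(n)=0$. All $s_n$ lie in the compact set $\{\sum_j\varepsilon_jv_j:\varepsilon_j\in\{0,1\}\}$. The claim follows from Theorem 4.3(b).

*Step 4: $E_1$ is lower stable.* Suppose not. Then there are $d_i\in D_1$ and $\kappa_i\in K$ such that $0$ and the partial sums of $\{d_i+\kappa_i\}$ lie in a compact set $C$. The $\kappa_i$ lie in the compact set $Q:=(C-C-D_1)\cap K$. Choose $y^*$ for $Q$ as in (B3).

The means $\frac1n\sum_{i\le n}d_i$ lie in the compact set $\operatorname{cl}\operatorname{conv}D_1\subseteq H$. Along a subsequence they converge to some $h\in H$. Along the same subsequence,
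$$\frac1n\sum_{i\le n}\kappa_i\to-h\in K\cap H=\{0\}. \tag{4}$$

Let $L\in\mathbb N$. As $Q$ is compact, there is $\gamma>0$ such that $\kappa\in Q$ and $y^*(\kappa)<\gamma$ imply $\|\kappa\|\le1/L$. Some block of $L$ consecutive indices has $y^*(\kappa_i)<\gamma$ throughout. Otherwise the means of the nonnegative numbers $y^*(\kappa_i)$ would have lower limit at least $\gamma/L$, contrary to (4). On this block, $\sum\|\kappa_i\|\le1$.

Thus for every $L$ there is a sequence of $L$ points of $D_1$ whose partial sums all have norm at most $\rho:=\operatorname{diam}C+1$. Let $N_i$ be the number of its terms in $\bigcup_{i\le l\le\infty}S_l$, so that $N_1=L$. Applying (2) and (3) to the whole sum gives
$$|N_i-2N_{i+1}|\le2^{i+2}\rho .$$
By induction on $i$, we get $N_i/L\to2^{1-i}$ as $L\to\infty$.

Fix an integer $j>4\rho$. For large $L$, the number $N_j-N_{j+1}$ of terms in $S_j$ is at least $q_j/2$. Let $\sigma$ be a partial sum containing exactly $q_j/2$ terms from $S_j$. The map $\beta_j$ vanishes at $b_j$ and on every $S_i$ with $i\ne j$. So the $r$-th coordinate of $\beta_j(\sigma)$ is $(p_r-1/2)/j$, where the integer $p_r$ counts the occurrences of the $r$-th point of $S_j$. By (2),
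$$4\rho\ge|\beta_j(\sigma)|_2\ge\frac{\sqrt{q_j}}{2j}=j,$$
which is a contradiction. □

## 5. UPPER AND COMPLETE CONVERGENCE

For continuous compact-valued maps we can treat all improvement sets and both parts of the convergence.

**Theorem 5.1.** *Let $E$ be any improvement set in a normed space $Y$. Consider all problems in which $F$ is continuous and compact-valued and $\{M_n\}$ is admissible.*

(a) *The inclusion $E\text{-}l\text{-Min}\subseteq\operatorname{Li}E\text{-}l\text{-Min}(\mathrm P_n)$ holds for all these problems if and only if $E$ is closed and no sequence in $E$ has a relatively compact set of partial sums. If $\dim Y<\infty$, this means that $E$ is closed and $0\notin\operatorname{conv}E$.*

(b) *The inclusion $\operatorname{Ls}E\text{-}l\text{-Min}(\mathrm P_n)\subseteq E\text{-}l\text{-Min}$ holds for all these problems if and only if $E$ is open and $0\notin\operatorname{conv}E$.*

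*In particular, no improvement set gives both inclusions for all these problems.*

*Proof.* For $e\in Y$ and $x\in\mathbb R^2$ put
$$F(x):=\{e+x_1k,\ x_2(e+x_1k)\},\qquad M^t:=\{(t,0),(t,1)\}.$$
Then $F(t,0)=\{0,e+tk\}$ and $F(t,1)=\{e+tk\}$. Since $0\notin E$, the relation $F(t,1)\le_E^lF(t,0)$ never holds, and $F(t,0)\le_E^lF(t,1)$ holds exactly when $e+tk\in E$. Therefore
$$(t,1)\text{ is }E\text{-}l\text{-minimal on }M^t\iff e+tk\notin E. \tag{5}$$

(a) If $e\in\operatorname{cl}E\setminus E$, then $e+k/n\in E$ by (F3). By (5), lower convergence fails at $(0,1)$ for $M_n=M^{1/n}$. So $E$ must be closed. For closed $E$, the claim follows from Theorem 4.3 and Example 4.3, in which the map is continuous.

(b) If $e\in E\setminus\operatorname{int}E$, then $e-k/n\notin E$ by (F3). By (5), upper convergence fails at $(0,1)$ for $M_n=M^{-1/n}$. So $E$ must be open.

Let $E$ be open with $0\in\operatorname{conv}E$, and let $C$ be the simplex of Lemma 3.2. The set $\{t:C-tk\subseteq C+E\}$ is open and contains $0$. With each of its elements it contains all smaller numbers, and it is bounded above because $C+E\ne Y$. Hence it equals $(-\infty,t_0)$ for some $t_0>0$.

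For $F(x):=C+xk$ on $\mathbb R$, we have $F(u)\le_E^lF(x)$ exactly when $u-x<t_0$. So every point of $M_n:=[0,(1-1/n)t_0]$ solves $(\mathrm P_n)$, while $t_0$ is not a solution on $M=[0,t_0]$. Upper convergence fails.

Finally, let $E$ be open with $0\notin\operatorname{conv}E$. Then $\operatorname{conv}E$ is open, so some $y^*\in Y^*$ is positive on $E$. For compact sets, $A\le_E^lB$ implies $\min y^*(A)<\min y^*(B)$. Hence no two compact sets are tied.

Suppose that $x_i\in E\text{-}l\text{-Min}(\mathrm P_{n_i})$ and $x_i\to\bar x\notin E\text{-}l\text{-Min}$. Then $\bar x\in M$, and $F(\bar x)\subseteq F(u)+E$ for some $u\in M$. As $F(\bar x)$ is compact and $F(u)+E$ is open, we have $F(\bar x)\subseteq F(u)+E+tk$ for some $t>0$. Choose $\delta>0$ with $tk+2\delta\mathbb B\subseteq K$, and choose $u_i\in M_{n_i}$ with $u_i\to u$. For large $i$,
$$F(x_i)\subseteq F(\bar x)+\delta\mathbb B\subseteq F(u_i)+E+tk+2\delta\mathbb B\subseteq F(u_i)+E.$$
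Since $x_i$ is a solution, $F(x_i)$ and $F(u_i)$ are tied, which is a contradiction.

The last assertion holds because a nonempty proper subset of $Y$ cannot be both open and closed. □

Concerning the question raised in [4], there is also an obstruction for each individual problem with a connected feasible set.

**Proposition 5.1.** *Let $\{M_n\}$ be admissible and $M$ be connected, and let the hypotheses of Theorem 4.1 hold at every $\bar x\in E\text{-}l\text{-Min}$. If $E\text{-}l\text{-Min}(\mathrm P_n)\overset{PK}{\to}E\text{-}l\text{-Min}$, then $E\text{-}l\text{-Min}$ is empty or equals $M$.*

*Proof.* Theorem 4.1, applied to the constant sequence of feasible sets $M$, shows that $E\text{-}l\text{-Min}$ is open in $M$. As a Painlevé-Kuratowski limit, it is also closed. □

The natural candidate for the limit is therefore the closure of the solution set. Note that $\operatorname{int}E$ is again an improvement set.

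**Corollary 5.1.** *Let $E$ satisfy the condition in Theorem 5.1(a), let $F$ be continuous and compact-valued, and let $\{M_n\}$ be admissible. Then*
$$\emptyset\ne\operatorname{cl}(E\text{-}l\text{-Min})\subseteq\operatorname{Li}E\text{-}l\text{-Min}(\mathrm P_n)\subseteq\operatorname{Ls}E\text{-}l\text{-Min}(\mathrm P_n)\subseteq(\operatorname{int}E)\text{-}l\text{-Min}.$$
*Consequently, if $E\text{-}l\text{-Min}$ is dense in $(\operatorname{int}E)\text{-}l\text{-Min}$, then $E\text{-}l\text{-Min}(\mathrm P_n)\overset{PK}{\to}\operatorname{cl}(E\text{-}l\text{-Min})$.*

*Proof.* If (P) had no solution, the compact set $F(M)=\bigcup_{x\in M}F(x)$ would satisfy $F(M)\subseteq F(M)+E$, contrary to Lemma 3.1. The first inclusion follows from Theorem 5.1(a), since lower limits are closed.

By Lemma 3.1, no two compact sets are tied. So for a solution $x$ of $(\mathrm P_n)$ there is no $u\in M_n$ with $F(u)\le_E^lF(x)$. Hence $x\in(\operatorname{int}E)\text{-}l\text{-Min}(\mathrm P_n)$. By Lemma 3.2 we have $0\notin\operatorname{conv}E$. Theorem 5.1(b), applied to $\operatorname{int}E$, gives the last inclusion. □

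## 6. CONCLUSION

For five families of values, we have found exactly which closed improvement sets make the lower convergence theorem of Dhingra and Lalitha valid. For bounded values in finite dimensions the condition is $0\notin\operatorname{conv}E$, and it is already necessary for affine simplex-valued maps. For compact values in an infinite dimensional Banach space, the convex hull of $E$ does not determine the answer.

For continuous compact-valued maps, lower convergence for all problems forces $E$ to be closed, and upper convergence for all problems forces it to be open. Complete convergence therefore needs assumptions on the problem as well as on $E$. We have not characterized lower stability on the bounded sets of an infinite dimensional space, and this remains a natural next question.
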